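# The Price of Convex Complexity Measures in PAC-Bayes Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Viallard et al. (2024) turn an arbitrary complexity measure into a computable generalization bound by comparing one draw from a Gibbs posterior with one draw from the prior. We determine how small this bound can be made by choosing the measure. For linear classification with Gaussian inputs and *any* set of targets in the unit ball, we find its best value up to logarithmic factors, with and without a convexity requirement on each of the two functions that define the prior and the posterior. Apart from the diameter of the set, the answer depends only on the entropy that the set keeps after $k$ directions are deleted. For the unit ball of $\mathbb R^d$ and $m$ examples, we obtain the rates up to constants. The best rate is $\frac dm\ln\frac md$ with unrestricted measures, $(d/m)^{2/3}+m^{-1/2}$ when both functions are convex, and $\sqrt{d/m}$ when the prior is moreover uniform.

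## 1 INTRODUCTION

A PAC-Bayesian bound for a Gibbs posterior involves a normalization constant that is usually out of reach. Viallard et al. (2024) remove this constant by drawing a second hypothesis from the prior. Their bound can be evaluated for any function $\mu$ defining the posterior and any function $\omega$ defining the prior. They observe that regularizing with norms does not tighten the bound, and they suggest looking for better measures.

This raises the question of how much such a search can gain. Convex functions are the first candidates. They include norms and convex surrogate risks, and they give log-concave distributions, for which efficient samplers are known. This matters because the bound relies on correct sampling. Existing negative results do not settle the question. They give necessary conditions on the prior (Picard-Weibel et al., 2025), or they rule out specific priors for specific classes (Castillo et al., 2015).

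In this paper, we optimize the bound over all measures, for every set of linear targets. Convexity turns out to have two separate costs. The cost of a convex $\omega$ would remain even if the normalization constant were known. The cost of a convex $\mu$ comes from the second draw, and it changes the exponent of the rate. We characterize both costs and construct measures that attain them. When the prior must be convex, a suitable norm is always optimal up to logarithmic factors.

**Paper's Organization.** Section 2 recalls the bound. Section 3 states our results, and Section 4 describes the optimal measures. Proofs and comparisons with earlier work are in the appendix.

## 2 PRELIMINARIES

### 2.1 Notations and Setting

We write $|\cdot|$ for the Euclidean norm, $B^k$ for the unit ball of $\mathbb R^k$, $B(\theta,\varepsilon)$ for a closed ball, and $G$ for a standard Gaussian vector. The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants. We assume $d\ge2$ and $m\ge8$.

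Let $T\subset B^d$ be a nonempty compact set of *targets*, with diameter $D$. Under the distribution $\mathcal D_\theta$, the input $(x_0,x)$ is standard Gaussian in $\mathbb R^{1+d}$ and its label is $\operatorname{sign}(x_0+\langle\theta,x\rangle)$. A hypothesis $h\in\mathbb R^d$ predicts $\operatorname{sign}(x_0+\langle h,x\rangle)$. Its true risk $R_\theta(h)$ and its empirical risk $R_S(h)$ on $S\sim\mathcal D_\theta^m$ refer to the 01-loss. We check in Appendix A.1 that

$$\tfrac1{11}\min\{1,|h-\theta|\}\le R_\theta(h)\le|h-\theta|.\tag{1}$$

The proofs use only (1) and the fact that the loss lies in $[0,1]$.

### 2.2 Bounds with Complexity Measures

Let $\mathcal H\subset\mathbb R^d$ be a hypothesis set. The prior and the posterior are the positive densities $\pi\propto e^{-\omega}$ and $\rho_S\propto e^{-\mu(\cdot,S)}$ on $\mathcal H$. For independent draws $h\sim\rho_S$ and $h'\sim\pi$, set

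$$\Delta=[\mu(h',S)-\omega(h')]-[\mu(h,S)-\omega(h)]=\ln\frac{\rho_S(h)\,\pi(h')}{\pi(h)\,\rho_S(h')}.$$

Let $\overline{\mathrm{kl}}[q\,|\,\tau]=\sup\{p\in[q,1]:\mathrm{kl}(q\|p)\le\tau\}$, where $\mathrm{kl}$ is the binary relative entropy.

**Theorem 1** (Viallard et al., 2024, Corollaries 4 and 5)**.** *With probability at least $1-\delta$ over $S$, $h$ and $h'$,*

$$R_\theta(h)\le\mathrm{Cert}:=\overline{\mathrm{kl}}\Big[R_S(h)\,\Big|\,\tfrac1m\big(\Delta+\ln\tfrac{8\sqrt m}{\delta^2}\big)_+\Big].$$

Their Corollary 4 is the case of a uniform prior, that is, $\omega=0$ on a bounded set $\mathcal H$.

## 3 OPTIMIZING OVER COMPLEXITY MEASURES

Section 3.1 defines the problem, and Section 3.2 gives the intuition. The results follow in Section 3.3.

### 3.1 The Framework

We fix $\delta=1/20$. We call $\omega$ *convex* if it is a convex function on a convex set $\mathcal H$. We call $\mu$ convex if the same holds for every $\mu(\cdot,S)$.

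**Definition 2.** *Given a family of triples $(\mathcal H,\omega,\mu)$, its best certificate $\varepsilon^*(T,m)$ is the infimum of the $\varepsilon$ for which some triple of the family satisfies $\mathbb P[\mathrm{Cert}\le\varepsilon]\ge4/5$ for all $\theta\in T$.*

The triple may depend on $T$ and $m$, and $\mu$ may depend on $S$ in any way. Learned measures are therefore included. The prior does not depend on the data.

Let $N(A,r)$ be the least number of balls of radius $r$ that cover $A$, and let $P_E$ be the orthogonal projection onto a subspace $E$.

**Definition 3.** *The residual entropy of $T$ (for $0\le k<d$) and its profile (for $1\le k<d$) are*

$$e_k(r)=\min_{\dim E\le k}\ln N(P_{E^\perp}T,r),\qquad g_k(\varepsilon)=\sup_{r\ge\varepsilon}\frac r\varepsilon\sqrt{\frac{e_k(r)}k}.$$

In particular, $e_0$ is the usual metric entropy.

### 3.2 Why Convexity Has a Price

Given $S$, the mean of $\Delta$ is $\mathrm{KL}(\rho_S\|\pi)+\mathrm{KL}(\pi\|\rho_S)$. Each distribution must thus give some mass to the region where the other one lives. Log-concave distributions do this poorly, because their tails decay at least exponentially.

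Informally, take $T=B^d$, a prior of typical radius $a$, and a posterior of radius $\varepsilon<a$. The first divergence is then at least about $d/a$, and the second at least about $da/\varepsilon$. The best compromise is $a=\sqrt\varepsilon$, which costs $d/\sqrt\varepsilon$. A uniform prior forces $a\approx1$ and costs $d/\varepsilon$. For a general set $T$, the same compromise occurs in every dimension $k$, with $g_k(\varepsilon)$ in the role of $1/\varepsilon$.

### 3.3 The Best Possible Bounds

#### 3.3.1 General Characterization

Define $\Gamma(\varepsilon)$ according to the restrictions placed on $\omega$ and $\mu$:

| | any $\mu$ | convex $\mu$ |
|---|---|---|
| **any $\omega$** | $e_0(\varepsilon)$ | $D/\varepsilon+e_0(\varepsilon)$ |
| **convex $\omega$** | $\max_k k\ln(1+g_k(\varepsilon))$ | $D/\varepsilon+\max_k k\big(\sqrt{1+g_k(\varepsilon)}-1\big)$ |

**Theorem 4.** *For any $T$, and in each of the four cases, let $\gamma=\inf\{\varepsilon\ge1/m:\Gamma(\varepsilon)\le m\varepsilon\}$. Then*

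$$\frac{c}{\ln d}\,\gamma\ \le\ \varepsilon^*(T,m)\ \le\ C(\ln d\,\ln m)^2\,\gamma .$$

*The lower bound holds even if $\mu$ is allowed to depend on the true target $\theta$.*

The upper-left entry is the familiar Occam rate, which serves as a baseline for the other three. No symmetry or product structure is assumed of $T$, $\omega$ or $\mu$. By the last sentence of the theorem, the lower bound also covers ideal measures built from the true generalization gap.

#### 3.3.2 Exact Rates for the Unit Ball

For the unit ball, the logarithmic gap of Theorem 4 disappears.

**Corollary 5.** *Let $T=B^d$ and $m\ge8d$. The best certificate has the following order.*

| Prior | $\mu$ | $\varepsilon^*(B^d,m)\asymp$ |
|---|---|---|
| any, convex, or uniform | any | $\frac dm\ln\frac md$ |
| any | convex | $\frac dm\ln\frac md+m^{-1/2}$ |
| convex | convex | $(d/m)^{2/3}+m^{-1/2}$ |
| uniform | convex | $\sqrt{d/m}$ |

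Hence no convex $\mu$ gives a rate faster than $m^{-1/2}$, whatever the prior, even though the labels are noiseless.

#### 3.3.3 Rademacher Complexity and Symmetric Classes

Viallard et al. (2024, Appendix C) obtain a Rademacher bound by inserting a known bound into $\mu$. The next result shows what convex measures give without this step. Let $w=\mathbb E\max_{\theta\in T}\langle\theta,G\rangle$. Under our input distribution, the Rademacher complexity of the linear forms indexed by $T$ is $\mathrm{rad}=w/\sqrt m$. We write $\psi_0(x)=\ln(1+x)$ and $\psi_1(x)=\sqrt{1+x}-1$.

**Corollary 6.** *(i) For any $T$, convex $\omega$ and $\mu$ achieve*

$$\varepsilon^*\le C\Big[(d/m)^{1/4}\sqrt{\mathrm{rad}}+\frac{\ln m}m\Big].$$

*(ii) Suppose that $T$ is invariant under a compact group of orthogonal maps acting irreducibly on $\mathbb R^d$. Let $\bar g(\varepsilon)=\sup_{r\ge\varepsilon}\frac r\varepsilon\sqrt{e_0(r)/d}$. Then, for $\psi\in\{\psi_0,\psi_1\}$,*

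$$\frac{c}{\sqrt{\ln d}}\,d\,\psi(\bar g(4\varepsilon))\le\max_kk\,\psi(g_k(\varepsilon))\le d\,\psi(\bar g(\varepsilon)).$$

Consider a symmetric class of entropy $e_0\le d$ at a fixed accuracy. Up to logarithms and constant factors in the accuracy, it needs $\sqrt{d\,e_0}$ examples when $\omega$ is convex, and $e_0$ examples otherwise. In particular, part (i) cannot be made dimension-free.

## 4 CONSTRUCTING OPTIMAL MEASURES

Our upper bounds rest on a norm that is small on the targets, although its Gibbs distribution is almost that of the Euclidean norm.

**Lemma 7.** *Let $Z\subset\mathbb R^n$ be finite with $\mathbb E\max_{z\in Z}|\langle z,G\rangle|\le v$. Let $a>0$ and $\eta\in(0,1)$. There is a norm $\|\cdot\|$ such that:*

- *$\|z\|\le\sqrt{2n}\,v/(\eta a)$ for all $z\in Z$;*
- *the density proportional to $e^{-\|x\|}$ is everywhere at least $1-\eta$ times the density proportional to $e^{-n|x|/a}$.*

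We use one such norm on each of several orthogonal subspaces. The posterior is a shrunk and shifted copy of the prior. When $\mu$ must be convex, we also stretch the posterior along the line that joins it to the center of the prior.

**Proposition 8.** *Let $\mathbb R^d=V_1\oplus\dots\oplus V_p$ be an orthogonal decomposition with dimensions $n_l\ge1$. Let $\varepsilon>0$, and let $Z$ be a finite set with*

$$\mathbb E\max_{z\in Z}|\langle P_{V_l}z,G\rangle|\le s_l\,\varepsilon\sqrt{n_l}\quad\text{for all }l.$$

*For each of the two inequalities below, there are a norm $\omega$ and positive log-concave densities $(\rho_z)_{z\in Z}$ that satisfy it and have $\rho_z(B(z,14\varepsilon\sqrt p))\ge0.95$:*

$$\mathrm{KL}(\rho_z\|\pi)\le Cp\sum_ln_l\psi_0(s_l),\tag{2}$$

$$\mathrm{KL}(\rho_z\|\pi)+\mathrm{KL}(\pi\|\rho_z)\le C\Big(1+\frac{|z|}\varepsilon+p\sum_ln_l\psi_1(s_l)\Big).\tag{3}$$

The sample is then used only to select $z$. In case (2), we also mix $\rho_z$ with a small multiple of $\pi$. This controls the reverse divergence, at the expense of the convexity of $\mu$.

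## 5 CONCLUSION

For linear targets, Theorem 4 determines how far the bound of Viallard et al. (2024) can be improved by choosing the complexity measure. Unrestricted measures reach the Occam rate. A convex prior can lose a power of the dimension, and a convex posterior can lose a power of the sample size. The results concern noiseless labels and data-independent priors, and they do not cover nonlinear parametrizations such as neural networks. Extending them to those settings, and removing the logarithmic gap in Theorem 4, remain open.

---

Appendix A contains the proofs. Appendix B compares the results with earlier work and credits the techniques.

## A PROOF OF THE MAIN RESULTS

### A.1 Tools

We use five known results. The first three can be found in Artstein-Avidan et al. (2015).

**(T1) Prékopa–Leindler.** A log-concave law $\nu$ satisfies $\nu((1-t)A+tA')\ge\nu(A)^{1-t}\nu(A')^t$ for convex $A,A'$ and $t\in(0,1)$. Marginals and convolutions of log-concave laws are log-concave.

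**(T2) Borell's lemma.** If $\nu$ is log-concave and $\nu(B(\theta,\varepsilon))\ge3/4$, then $\nu(|x-\theta|>t\varepsilon)\le3^{-t/2}$ for $t\ge1$.

**(T3) Urysohn's inequality.** A compact convex $K\subset\mathbb R^n$ has volume at most $M(K)^n\operatorname{vol}(B^n)$, where $M(K)=\mathbb E\max_{x\in K}\langle x,G\rangle/\mathbb E|G|$. We also use $\mathbb E|G|\ge\sqrt{n/2}$.

**(T4) Slicing** (Klartag and Lehec, 2025). A log-concave density on $\mathbb R^k$ with covariance $\Sigma$ is at most $C^k/\sqrt{\det\Sigma}$. If $\Sigma\succeq\sigma^2I$, it is thus at most $1/\operatorname{vol}(c\sigma\sqrt k\,B^k)$.

**(T5) Gaussian comparison.** Let $Y$ be centered and log-concave in dimension $n\le d$, with covariance at most $\sigma^2I$. Then $\mathbb E\|Y\|\le C\sigma\ln d\;\mathbb E\|G\|$ for every seminorm.

For $n=1$, (T5) is trivial. For $n\ge2$, Eldan and Lehec (2014, Eq. (15)) prove it for norms with the factor $\tau_n\sqrt{\ln n}$ in place of $\ln d$, and seminorms follow by approximation. Here $\tau_n$ is the supremum of $\|Q\|_{\rm HS}$, where $Q=\mathbb E[XX^\top\langle X,u\rangle]$, over isotropic log-concave $X$ and unit vectors $u$. Such an $X$ has Poincaré constant at most $C\ln n$ (Klartag, 2023). Hence

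$$\|Q\|_{\rm HS}^2=\mathbb E[\langle QX,X\rangle\langle X,u\rangle]\le\operatorname{Var}(\langle QX,X\rangle)^{1/2}\le C\sqrt{\ln n}\,\|Q\|_{\rm HS},$$

so $\tau_n\le C\sqrt{\ln n}$.

Each $\psi\in\{\psi_0,\psi_1\}$ is increasing, concave and zero at zero. Therefore $\psi(bx)\le b\psi(x)$ for $b\ge1$, and $n\mapsto n\psi(x/\sqrt n)$ is nondecreasing. Also, $\Gamma$ is nonincreasing and $\Gamma(1)\le2$, so $\gamma\le1$.

*Proof of (1).* The risk is the angle between $(1,h)$ and $(1,\theta)$, measured in half-turns. The sine of this angle is at least

$$\frac{|h-\theta|}{|(1,h)|\,|(1,\theta)|}\ge\frac{\min\{1,|h-\theta|\}}{2+\sqrt2},$$

which gives the lower bound. If $|h-\theta|<1$, the angle is acute and its sine is at most $|h-\theta|$, which gives the upper bound. Otherwise the upper bound is trivial. ∎

### A.2 From Certificates to Pairs of Distributions

Let $\pi,\rho$ be positive densities on the same set, and draw $h\sim\rho$ and $h'\sim\pi$ independently. Since $\rho(h)\pi(h')=e^\Delta\pi(h)\rho(h')$, we have $\mathbb Ee^{-\Delta}=1$ and

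$$\mathbb P[h\in A,\ h'\in A',\ \Delta\le J]\le e^J\pi(A)\rho(A').\tag{4}$$

We say that $(\pi,\rho)$ *reaches $\theta$ with accuracy $\varepsilon$ and price $J\ge0$* if $\mathbb P[|h-\theta|\le\varepsilon,\ \Delta\le J]\ge3/4$. In that case, the definition and (4) give

$$\rho(B(\theta,\varepsilon))\ge\tfrac34,\qquad\pi(B(\theta,\varepsilon))\ge\tfrac34e^{-J},\tag{5}$$

$$\pi(A')\ge\tfrac12\ \Longrightarrow\ \rho(A')\ge\tfrac14e^{-J}.\tag{6}$$

**Lemma 9.** *Suppose that $\varepsilon<1/11$ and that $\mathbb P[\mathrm{Cert}\le\varepsilon]\ge4/5$ under $\mathcal D_\theta$. Then $m\varepsilon\ge1$, and for some $S$ the pair $(\pi,\rho_S)$ reaches $\theta$ with accuracy $11\varepsilon$ and price $2m\varepsilon$.*

*Proof.* If $\mathrm{Cert}\le\varepsilon$, then $R_S(h)\le\varepsilon$ and

$$\Delta+\ln(3200\sqrt m)\le m\,\mathrm{kl}(R_S(h)\|\varepsilon)\le m\,\mathrm{kl}(0\|\varepsilon)\le2m\varepsilon .$$

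By (4), $4/5\le e^{2m\varepsilon}/3200$, so $m\varepsilon\ge1$. By Theorem 1, the event $R_\theta(h)\le\mathrm{Cert}\le\varepsilon$ has probability at least $3/4$. The same is true conditionally on some $S$. On this event, (1) gives $|h-\theta|\le11\varepsilon$. ∎

**Lemma 10.** *Let $(\rho_z)$ be a finite family of densities such that every $\theta\in T$ has $\rho_z(B(\theta,\varepsilon))\ge0.95$ for some $z$. Assume one of the following:*

- *(a) $\mathrm{KL}(\rho_z\|\pi)+\mathrm{KL}(\pi\|\rho_z)\le J$ for all $z$;*
- *(b) $\mathrm{KL}(\rho_z\|\pi)\le J$ for all $z$.*

*Then some $\mu$ gives $\mathrm{Cert}\le C(\varepsilon+(J+\ln m)/m)$ with probability at least $4/5$, for all $\theta\in T$. In case (a), $\mu$ is convex if the $\rho_z$ are log-concave.*

*Proof.* In case (b), replace $\rho_z$ by $0.95\rho_z+0.05\pi$. Then (a) holds with $J+\ln20$, and the masses are still at least $0.9$. So it suffices to treat (a) with masses at least $0.9$.

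Let $\mu(\cdot,S)=-\ln\rho_z$, where $z$ minimizes $\rho_z(R_S>20\varepsilon)$. Compare this $z$ with a fixed index that is good for $\theta$. By (1) and Markov's inequality, $\mathbb P[R_S(h)>20\varepsilon]\le0.1+0.05$.

Given $S$, we have $\mathbb E\Delta_+\le\mathbb E\Delta+\mathbb Ee^{-\Delta}\le J+1$. So $\mathbb P[\Delta>20(J+1)]\le0.05$. We conclude with $\overline{\mathrm{kl}}[q\,|\,\tau]\le2q+2\tau$, which follows from $\mathrm{kl}(q\|p)\ge(p-q)^2/(2p)$ for $p\ge q$. ∎

### A.3 Proof of the Lower Bound in Theorem 4

The first lemma shows that the prior cannot be much wider than the posterior. This is where a convex $\mu$ replaces an exponential factor by a linear one.

**Lemma 11.** *Suppose that $(\pi,\rho)$ reaches a point with accuracy $\varepsilon$ and price $J$. Suppose also that the marginal density of $\pi$ on some $k$-dimensional subspace $U$ is at most $1/\operatorname{vol}(aB^k)$. Then $a\le C\varepsilon e^{J/k}$. If $\rho$ is log-concave, then $a\le C\varepsilon(1+J/k)$.*

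*Proof.* By (5), $\frac34e^{-J}\le(\varepsilon/a)^k$, which is the first claim.

For the second claim, let $f$ be the marginal density of $\rho$ on $U$, and let $F=\sup f$. By (5), $F\ge\frac34/\operatorname{vol}(\varepsilon B^k)$. For $t\in(0,1]$, log-concavity gives $f((1-t)x_0+tx)\ge f(x_0)^{1-t}f(x)^t$. Integrating in $x$ and letting $f(x_0)\to F$, we get

$$\int(f/F)^t\le t^{-k}/F.\tag{7}$$

Let $u=2(J+k+2)$ and $A=\{f\ge Fe^{-u}\}$. By (7) with $t=1/2$,

$$\int_{U\setminus A}f\le2^ke^{-u/2}<\tfrac14e^{-J}.$$

By (6), the marginal of $\pi$ therefore gives $A$ mass at least $1/2$. By (7) with $t=k/u$, we have $\operatorname{vol}(A)\le(eu/k)^k/F$. Hence

$$\frac12\le\frac{\operatorname{vol}(A)}{\operatorname{vol}(aB^k)}\le\frac43\Big(\frac{eu\varepsilon}{ka}\Big)^k,$$

which proves the second claim. ∎

The second lemma shows that a log-concave prior cannot be too narrow.

**Lemma 12.** *Let $\pi$ be log-concave with $\pi(B(\theta,\varepsilon))\ge\frac34e^{-J}$ for all $\theta\in T$. Let $P$ be an orthogonal projection such that $PX$ has covariance at most $\sigma^2I$ for $X\sim\pi$. Then, for $r\ge4\varepsilon$,*

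$$\sigma J\ge\frac{c\,r\sqrt{\ln N(PT,r)}}{\ln d}\qquad\text{and}\qquad\sigma J\ge\frac{c\,r\ln N(PT,r)}{\sqrt d}.$$

*Proof.* We may assume $N(PT,r)\ge2$. Take a maximal family $\theta_1,\dots,\theta_N\in T$ whose projections are at mutual distances greater than $r$. Then $N\ge N(PT,r)$.

Let $u_{ij}$ be the unit vector along $P(\theta_i-\theta_j)$, and set $\|x\|=\max_{i\ne j}\langle x,u_{ij}\rangle$. This seminorm satisfies $\|x\|=\|Px\|\le|Px|$ and $\|\theta_i-\theta_j\|>r$.

Let $b=\mathbb EX$, $W=\mathbb E\|X-b\|$, and $K=\{x:\|x-b\|\le4W\}$. Then $\pi(K)\ge3/4$. Put $t=16W/r$.

If $t<1$, consider the sets

$$K_i=(1-t)K+tB(\theta_i,\varepsilon).$$

In the seminorm, $K_i$ lies within $4W+t\varepsilon\le tr/2$ of the point $(1-t)b+t\theta_i$. These points are more than $tr$ apart, so the $K_i$ are disjoint. By (T1), each $K_i$ has mass at least $\frac34e^{-tJ}$.

If $t\ge1$, the balls $B(\theta_i,\varepsilon)$ are themselves disjoint and have at least this mass. In both cases,

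$$\frac{16WJ}r\ge\ln\frac{3N}4\ge\frac12\ln N.$$

By (T5), $W\le C\sigma\ln d\,\sqrt{\ln N}$. Also, $W\le\mathbb E|P(X-b)|\le\sigma\sqrt d$. These two estimates give the two claims. ∎

We now prove the lower bound. Suppose that a prior $\pi$ reaches every $\theta\in T$ with accuracy $\varepsilon$ and price $J$, using posteriors that may depend on $\theta$. We show that, in each of the four cases,

$$\Gamma(4\varepsilon)\le C(J+1)\ln d.\tag{8}$$

*The entropy term.* Targets more than $2\varepsilon$ apart have disjoint $\varepsilon$-balls. So (5) gives $e_0(2\varepsilon)\le J+1$.

*The diameter term, for convex $\mu$.* We claim that $D/\varepsilon\le6J+8$, and we may assume $D\ge3\varepsilon$. Take two targets at distance $D$. For one of them, say $\theta$, the complement of $B(\theta,D/3)$ has prior mass at least $1/2$. By (5), (6) and (T2), $\frac14e^{-J}\le3^{-D/(6\varepsilon)}$. The claim follows.

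*The profile term, for convex $\omega$.* Fix $1\le k<d$. Let $\sigma^2$ be the $k$-th largest eigenvalue of the covariance of $\pi$, and let $U$ be spanned by the top $k$ eigenvectors. By (T4) and Lemma 11,

$$\sigma\sqrt k\le C\varepsilon\,\Phi(J/k),\tag{9}$$

where $\Phi(x)=e^x$ in general and $\Phi(x)=1+x$ for convex $\mu$. Lemma 12 with $P=P_{U^\perp}$ gives $\sigma J\ge cr\sqrt{e_k(r)}/\ln d$ for all $r\ge4\varepsilon$. Eliminating $\sigma$ and writing $x=J/k$, we obtain

$$x\,\Phi(x)\ge c\,g_k(4\varepsilon)/\ln d.$$

Now $xe^x\le e^{2x}-1$ and $x(1+x)\le(1+x)^2-1$. By concavity, it follows that $J\ge ck\,\psi(g_k(4\varepsilon))/\ln d$, with $\psi=\psi_0$ in general and $\psi=\psi_1$ for convex $\mu$. This proves (8).

Finally, let $\varepsilon$ be any level attained in Definition 2. If $\varepsilon\ge1/11$, then $\gamma\le1\le11\varepsilon$. Otherwise, Lemma 9 and (8) give $m\varepsilon\ge1$ and $\Gamma(44\varepsilon)\le Cm\varepsilon\ln d$. Since $\Gamma$ is nonincreasing, $\gamma\le C\varepsilon\ln d$. ∎

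### A.4 Proof of Lemma 7 and Proposition 8

*Proof of Lemma 7.* Let $\tau=a/n$. If $v=0$, take $\|x\|=|x|/\tau$. Otherwise, let $K$ be the convex hull of $Z\cup-Z$, and let $A=\sqrt{2n}\,v/(\eta a)$. Then $M(K)\le\sqrt{2/n}\,v=\eta\tau A$. Define

$$\|x\|=\inf_{t\ge0}\Big\{t+\frac1\tau\operatorname{dist}\Big(x,\frac tAK\Big)\Big\}.$$

This is the infimal convolution of $|\cdot|/\tau$ with $A$ times the gauge of $K$, so it is a norm. It is at most $|x|/\tau$ everywhere and at most $A$ on $K$.

The distance in the definition is nonincreasing in $t$. Therefore

$$e^{-\|x\|}\le\int_0^\infty e^{-t}\,e^{-\operatorname{dist}(x,\,tK/A)/\tau}\,dt.$$

Integrating in $x$ and applying (T3), we get

$$\int e^{-\|x\|}dx\le\int_0^\infty\!\!\int_0^\infty e^{-t-s}\operatorname{vol}\Big(\frac tAK+s\tau B^n\Big)ds\,dt\le\tau^n\operatorname{vol}(B^n)\int_0^\infty\!\!\int_0^\infty e^{-t-s}(\eta t+s)^n\,ds\,dt.$$

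Since $\int_0^\infty e^{-s}(\eta t+s)^nds\le e^{\eta t}n!$, the right-hand side is at most

$$\frac{n!\,\tau^n\operatorname{vol}(B^n)}{1-\eta}=\frac1{1-\eta}\int e^{-|x|/\tau}dx.$$

Together with $e^{-\|x\|}\ge e^{-|x|/\tau}$, this proves the lemma. ∎

*Proof of Proposition 8.* Let $\lambda_l\ge1$ be parameters, and let $\lambda=\max_l\lambda_l$. Apply Lemma 7 to $P_{V_l}Z$ in $V_l$, with $a=\lambda_l\varepsilon$ and $\eta=1/(100p)$. Call the resulting norm $\|\cdot\|_l$, and set $\omega(x)=\sum_l\|P_{V_l}x\|_l$. For $z\in Z$,

$$\omega(z)\le A:=142\,p\sum_ln_ls_l/\lambda_l.$$

Let $\xi$ have density $q(x)\propto\exp(-\sum_l\lambda_l\|P_{V_l}x\|_l)$. It is obtained from $X\sim\pi$ by dividing the $l$-th block by $\lambda_l$. So $q$ is at least $0.99$ times the product of the densities proportional to $e^{-n_l|x|/\varepsilon}$ on the $V_l$. Under this product, $\mathbb E|x|^2=\sum_l\varepsilon^2(1+1/n_l)\le2p\varepsilon^2$. Hence $\mathbb P[|\xi|\le10\varepsilon\sqrt p]\ge0.97$.

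A norm on $\mathbb R^n$ has mean $n$ under its own Gibbs distribution. By this fact and the triangle inequality, for every vector $y$,

$$\mathrm{KL}(q(\cdot-y)\|\pi)\le\sum_ln_l\ln\lambda_l+\omega(y),\qquad\mathrm{KL}(\pi\|q)\le\sum_ln_l(\lambda_l-1).\tag{10}$$

*Inequality (2).* Take $\lambda_l=1+s_l$ and $\rho_z=q(\cdot-z)$. Then use (10) and $s/(1+s)\le\ln(1+s)$.

*Inequality (3).* Take $\lambda_l=\sqrt{1+s_l}$. Then $\lambda_l-1=\psi_1(s_l)$ and $s_l/\lambda_l\le2\psi_1(s_l)$. Let $\beta=1+|z|/\varepsilon$, and let $\zeta$ be independent of $\xi$, with density $\frac\beta2e^{-\beta|u-1|}$ on $\mathbb R$. Define $\rho_z$ as the law of $\zeta z+\xi$. It is log-concave by (T1). It has the required mass because $\mathbb P[|\zeta-1|\,|z|>4\varepsilon]\le e^{-4}<0.02$.

By the convexity of KL, (10) and $\mathbb E|\zeta|\le2$,

$$\mathrm{KL}(\rho_z\|\pi)\le\sum_ln_l\psi_1(s_l)+2A.$$

For $u\in[0,1/\lambda]$, we have $q(x-uz)\ge e^{-A}q(x)$, and the density of $\zeta$ at $u$ is at least $e^{-\beta}/2$. So $\rho_z\ge q\,e^{-A-\beta}/(2\lambda)$ everywhere. By (10),

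$$\mathrm{KL}(\pi\|\rho_z)\le\sum_ln_l\psi_1(s_l)+A+\beta+\ln(2\lambda).$$

Since $\ln\lambda\le\max_l\psi_1(s_l)$, adding the last two displays gives (3). ∎

### A.5 Proof of the Upper Bound in Theorem 4

Let $\varepsilon=2\gamma$, so that $\varepsilon\ge1/m$ and $\Gamma(\varepsilon)\le m\varepsilon$. The hypotheses of Lemma 10 are invariant under translation, so we may assume $0\in T$ when checking them.

**Any $\omega$.** Let $Z$ be the set of centers of a minimal $\varepsilon$-cover of $T$. Then $|z|\le D+\varepsilon$ on $Z$. Let $\xi$ have density $q\propto e^{-d|x|/\varepsilon}$, and let $\rho_z$ be the law of $\zeta z+\xi$, with $\zeta$ and $\beta$ as above. This law is log-concave and gives mass at least $0.95$ to $B(z,14\varepsilon)$. Take

$$\pi=\Big(1-\frac1d\Big)q+\frac1{d|Z|}\sum_{z\in Z}\rho_z.$$

Then $\mathrm{KL}(\rho_z\|\pi)\le e_0(\varepsilon)+\ln d$.

For the reverse divergence, convexity gives $\mathrm{KL}(\rho_z\|q)\le2d|z|/\varepsilon$, and so $\mathrm{KL}(\pi\|q)\le2(D/\varepsilon+1)$. Restricting $\zeta$ to $[0,1/(d\beta)]$ gives $\rho_z\ge q\,e^{-\beta-1}/(2d)$. Therefore $\mathrm{KL}(\pi\|\rho_z)\le C(D/\varepsilon+\ln d)$. Lemma 10 now gives both entries of the first row of the table.

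**Convex $\omega$.** Let $j_0=\lceil\log_2m\rceil+1$, $L=\lceil\log_2d\rceil$ and $r_j=2^j\varepsilon$. Note that $r_{j_0}\ge2\ge D$.

*Step 1: the subspaces.* For $0\le l<L$ and $0\le j<j_0$, choose a subspace $E_{l,j}$ that attains $e_{2^l}(r_j)$. Let $F_l$ be the sum of the $E_{l',j}$ over $l'\le l$ and $j<j_0$, and let $F_L=\mathbb R^d$. Set $V_0=F_0$ and $V_l=F_l\cap F_{l-1}^\perp$, and discard the zero subspaces.

This gives an orthogonal decomposition into $p\le L+1$ blocks. With $k_l=2^{l-1}$, their dimensions satisfy $n_0\le j_0$ and $n_l\le4j_0k_l$ for $l\ge1$. Let $N_{l,j}=N(P_{V_l}T,r_j)$. For $l\ge1$ and $j<j_0$, we have $V_l\subset E_{l-1,j}^\perp$, and hence

$$r_j\sqrt{\ln N_{l,j}}\le\varepsilon\sqrt{k_l}\,g_{k_l}(\varepsilon).\tag{11}$$

*Step 2: the nets.* Take the centers in $V_l$ of a minimal $\varepsilon$-cover of $P_{V_l}T$. One of them lies within $\varepsilon$ of $0$. Subtract it from all the centers. The result is a set $Z_l\ni0$ of centers of a $2\varepsilon$-cover.

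We bound its Gaussian width by chaining. Each center of a minimal $r_j$-cover is within $3r_j$ of a center of a minimal $r_{j+1}$-cover. There are at most $N_{l,j}^2$ such links, and the cover at scale $r_{j_0}$ has a single center. For $l\ge1$, (11) thus gives

$$\mathbb E\max_{z\in Z_l}|\langle z,G\rangle|\le2\,\mathbb E\max_{z\in Z_l}\langle z,G\rangle\le12\sum_{j<j_0}r_j\sqrt{\ln N_{l,j}}\le12j_0\,\varepsilon\sqrt{k_l}\,g_{k_l}(\varepsilon).$$

So we can take $s_l=12j_0\,g_{k_l}(\varepsilon)\sqrt{k_l/n_l}$ in Proposition 8. The properties of $\psi$ in Appendix A.1 yield

$$n_l\psi(s_l)\le4j_0k_l\,\psi\big(6\sqrt{j_0}\,g_{k_l}(\varepsilon)\big)\le24j_0^{3/2}\,\Gamma(\varepsilon).$$

For $l=0$, all points of $Z_0$ have norm at most $D+2\varepsilon$, so we can take $s_0=D/\varepsilon+2$. Then $n_0\psi_0(s_0)\le C\ln^2m$ and $n_0\psi_1(s_0)\le j_0(D/\varepsilon+2)$.

*Step 3: conclusion.* Let $Z$ be the set of sums $\sum_lz_l$, with $z_l\in Z_l$, that lie within $2\varepsilon\sqrt p$ of $T$. Every target is within $2\varepsilon\sqrt p$ of $Z$, and $|z|\le D+2\varepsilon\sqrt p$ on $Z$. By Proposition 8, the hypotheses of Lemma 10 hold with accuracy $16\varepsilon\sqrt p$ and

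$$J\le C(\ln d\,\ln m)^2(1+\Gamma(\varepsilon)).$$

Here we use (2) and case (b) for an unrestricted $\mu$, and (3) and case (a) for a convex $\mu$. Since $1+\Gamma(\varepsilon)\le2m\varepsilon$, the bound follows. ∎

### A.6 Proof of Corollaries 5 and 6

*Lower bounds in Corollary 5.* Let $\varepsilon$ be an attained level. We may assume $\varepsilon\le1/100$. By Lemma 9, every target is reached with accuracy $11\varepsilon$ and price $J=2m\varepsilon\ge2$.

- *Any $\mu$.* The entropy term gives $d\ln\frac1{22\varepsilon}\le3m\varepsilon$. Hence $\varepsilon\ge c\frac dm\ln\frac md$.
- *Convex $\mu$.* The diameter term gives $1/\varepsilon\le Cm\varepsilon$. Hence $\varepsilon\ge cm^{-1/2}$.
- *Convex $\omega$ and $\mu$.* Take $k=\lfloor d/2\rfloor$ in (9), and use the second inequality of Lemma 12 with $P=P_{U^\perp}$ and $r=1/2$. Since $\ln N(PB^d,1/2)\ge\frac d2\ln2$, we get $\sigma J\ge c\sqrt d$. With (9), this gives $\varepsilon J(1+J/d)\ge cd$. Hence $\varepsilon\ge c\min\{(d/m)^{1/2},(d/m)^{2/3}\}=c(d/m)^{2/3}$.
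- *Uniform prior and convex $\mu$.* The convex set $\mathcal H$ meets $B(\theta,1/2)$ for every unit vector $\theta$. Its support function is thus at least $1/2$, so its closure contains $\frac12B^d$. Lemma 11 with $k=d$ and $a=1/2$ gives $\varepsilon(1+J/d)\ge c$. Hence $\varepsilon\ge c\sqrt{d/m}$.

*Upper bounds in Corollary 5.* Let $\varepsilon\le1$, and let $Z\subset B^d$ be an $\varepsilon$-net with $|Z|\le(3/\varepsilon)^d$. We apply Lemma 10 in each row of the table.

1. Take $\pi$ uniform on $2B^d$ and $\rho_z$ uniform on $B(z,\varepsilon)$. Case (b) holds with $J=d\ln(2/\varepsilon)$. Choose $\varepsilon=d/m$.
2. The first construction of Appendix A.5 gives case (a) with $J\le C(d\ln(3/\varepsilon)+1/\varepsilon)$. Choose $\varepsilon=\max\{d/m,m^{-1/2}\}$.
3. Inequality (3) with $p=1$ and $s_1=1/\varepsilon$ gives $J\le C(1/\varepsilon+d/\sqrt\varepsilon)$. Choose $\varepsilon=\max\{(d/m)^{2/3},m^{-1/2}\}$.
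4. Take $\pi$ uniform on $11B^d$ and $\rho_z(h)\propto e^{-d|h-z|/\varepsilon}$ on this set. Then $\rho_z(B(z,10\varepsilon))\ge0.98$. Since $\Delta\le12d/\varepsilon$ always, case (a) holds with $J=12d/\varepsilon$. Choose $\varepsilon=\sqrt{d/m}$.

In each row, the term $\frac{\ln m}m$ is dominated by the stated rate. ∎

*Proof of Corollary 6(i).* Translate $T$ so that it contains $0$, and let $Z\subset T$ be an $\varepsilon$-net. Apply (3) with $p=1$ and $s_1=2w/(\varepsilon\sqrt d)$. Since $D\le Cw$ and $\psi_1(s)\le s$, we get $J\le C(1+\sqrt d\,w/\varepsilon)$. Apply Lemma 10 and optimize over $\varepsilon$. ∎

*Proof of Corollary 6(ii).* The upper bound follows from $g_k\le\bar g\sqrt{d/k}$ and the monotonicity of $n\mapsto n\psi(x/\sqrt n)$.

For the lower bound, let $k=\lfloor d/2\rfloor$, and let $P$ be a projection that attains $e_k(r)$. Draw $O_1,\dots,O_n$ independently from the Haar measure of the group, with $n=\lceil16\ln(2d)\rceil$. The symmetric matrix $\mathbb E[O_i^\top PO_i]$ commutes with the group. By irreducibility, it equals $(\operatorname{tr}P/d)\,I\succeq I/2$.

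The matrix Chernoff bound (Tropp, 2012) states the following. If independent matrices $0\preceq X_i\preceq I$ satisfy $\sum_i\mathbb EX_i\succeq\nu I$, then $\sum_iX_i\succeq\frac\nu2I$ with probability at least $1-de^{-\nu/8}$. With $\nu=n/2$, some realization therefore satisfies

$$\sum_i|PO_ix|^2\ge\frac n4|x|^2\quad\text{for all }x.$$

Fix a minimal $r$-cover of $PT$, and label each $\theta\in T$ by $n$ balls that contain $PO_1\theta,\dots,PO_n\theta$. Two targets with the same label are within $4r$ of each other. Hence $e_0(4r)\le n\,e_k(r)$, and so $g_k(\varepsilon)\ge\bar g(4\varepsilon)/\sqrt n$. The concavity of $\psi$ concludes the proof. ∎

## B COMPARISON WITH THE LITERATURE

### B.1 About Bounds with the Exact Density Ratio

The bound of Rivasplata et al. (2020) uses $\ln(\rho_S(h)/\pi(h))$ in place of $\Delta$. Maurer (2025) and Maurer et al. (2026) control this quantity through prior volumes and through training errors at higher temperatures.

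The lower bounds in the "any $\mu$" column apply to this kl-bound as well. They use only the prior-mass estimate in (5), which also follows from

$$\mathbb P\big[h\in A,\ \ln(\rho(h)/\pi(h))\le J\big]\le e^J\pi(A).$$

Conversely, with the exact ratio, the mixing step in Lemma 10(b) is unnecessary. The log-concave posteriors of Appendix A.5 then attain that column. The gap between the two columns is therefore the price of replacing the normalization constant by a draw from the prior.

### B.2 About Known Limitations

Picard-Weibel et al. (2025) show that a small PAC-Bayesian bound requires prior mass on low-risk predictors. The second inequality of (5) is a two-draw version of this principle. They do not determine how much mass a restricted family of priors can provide. Livni and Moran (2020) prove a distribution-free impossibility result for thresholds. That obstruction is absent here, since the input distribution is fixed and the entropy is finite.

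In Bayesian estimation, Castillo et al. (2015) and Bhattacharya et al. (2016) show that the Laplace prior and other shrinkage priors are suboptimal for sparse vectors. Neykov (2025) gives an ellipsoid on which the posterior mean under the uniform prior is suboptimal. These results concern particular priors and particular sets. Theorem 4 optimizes over all log-concave priors, for every set, with a matching construction.

### B.3 Related Works

The symmetrized KL divergence also appears in the exact formula of Aminian et al. (2021) for the expected generalization gap of the Gibbs algorithm.

Several of our steps adapt known ideas from convex geometry. The disjoint-sets argument of Lemma 12 follows the pattern of Talagrand's proof of the dual Sudakov inequality; see Mendelson et al. (2019) for log-concave versions. The level-set estimates in Lemma 11 are standard (Klartag and Milman, 2005). The norm of Lemma 7 is a smoothed atomic norm (Chandrasekaran et al., 2012), and its volume estimate parallels the bound of McMullen (1991) on the Wills functional. Step 2 of Appendix A.5 is Dudley's chaining.

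To our knowledge, the residual-entropy characterization in Theorem 4 and the rates for convex $\mu$ in Corollary 5 are new.
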